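# WHAT THE EXPONENTIAL COSTS: POLYNOMIAL WEIGHTS, CAUSAL MASKS, AND EXACT DECISIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Replace the exponential in a fixed softmax network by a polynomial, keep all parameters, and require every decision at length $n$ to stay the same in exact arithmetic. Anonymous (2027) gives a network that needs degree $(1-o(1))\log n/\log\log n$ and asks whether this order suffices. We show that under a causal mask the necessary degree can be exponentially larger. A three-layer network with integer parameters and scores in $[0,1]$ needs degree $\Omega\big(n/(\log n\,(\log\log n)^2)\big)$ at every acceptance threshold in $[0,1/2]$. This is optimal up to the factor $(\log\log n)^2$ in the following sense. For every fixed affine/ReLU network without positional encodings and almost every threshold, degree $O(n/\log n)$ suffices, and $O(\log n/\log\log n)$ suffices without masking. Changing one coefficient of the original causal network from zero to any value in $(0,1]$ already forces degree $n^{1-o(1)}$. For the unchanged network, we raise the constant in the lower bound from $1$ to $3/2$ and show that degree $(22+o(1))\log n/\log\log n$ suffices on a set of lengths of density one. This answers the question for almost all lengths. The remaining lengths stay open.

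## 1 Introduction

Polynomial substitutes for the exponential underlie fast attention algorithms and encrypted inference (Alman & Song, 2023; Zimerman et al., 2024). Anonymous (2027) separates two demands on such a substitute. One polynomial can keep a network's outputs within a fixed tolerance at every length, but keeping its decisions can require growing degree. The example is a two-layer network deciding

$$x>z\,e^{y/(n+1)},\tag{1}$$

where $x,y,z$ count the letters $a,b,c$. At length $n$ it needs degree $(1-o(1))\log n/\log\log n$. That bound is very small, so exact substitution might still be cheap for every fixed network. How large can the degree be?

We show that it can be nearly linear. The construction joins two mechanisms that Anonymous (2027) studies separately: comparison with an exponential, and reciprocals produced by causal averaging. Reciprocal sums depend on where letters occur. We arrange the letters so that these sums fill an extremely fine grid, and compare the grid with $e^u$. The network's decisions then determine $n/(\log\log n)^2$ bits of $e^u$, up to a constant factor, at linearly many scores. No polynomial of low degree is that accurate.

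**Contributions.** All results concern substitution in a fixed network with affine/ReLU updates, no positional encodings and exact arithmetic.

- **Nearly linear degree.** An explicit three-layer causal network needs degree $\Omega\big(n/(\log n\,(\log\log n)^2)\big)$ at every threshold in $[0,1/2]$. At rational thresholds in this range, $O(n/\log n)$ suffices (Theorem 1).
- **One coefficient is enough.** Let the causal network for (1) add $\lambda$ times its stored prefix average to its values. The degree is then at least $n/(\log n)^{2+o(1)}$ for every $\lambda\in(0,1]$, and this is exact for almost every $\lambda$ (Theorem 2).
- **Limits on further improvement.** At almost every threshold, each network needs only degree $O(n/\log n)$, or $O(\log n/\log\log n)$ without masking. Exact ties can force degree $\exp(n^{1-o(1)})$ at an exceptional threshold (Propositions 3 and 4).
- **The original question.** For (1), the least degree is $\Theta(\log n/\log\log n)$ on a set of lengths of density one, and the leading constant is at least $3/2$ at every large length (Theorem 5).

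## 2 Setting

We use the model of Anonymous (2027). A word $w$ of length $n$ is followed by an end marker, and we put $N=n+1$. Each symbol has a fixed embedding. A head has affine query, key and value maps, gives score $s$ the weight $\kappa(s)$, and returns the weighted average of the visible values. Softmax takes $\kappa=\exp$. Under the *causal* mask, position $i$ sees the positions $j\le i$. Updates consist of affine maps and ReLUs. The output $f(w)$ is an affine function of the end-marker state. The network accepts at *threshold* $\tau$ if $f(w)>\tau$, and has a *tie* if $f(w)=\tau$.

All scores lie in a compact interval $J\ni0$ that depends on neither the length nor the positive weight function (Anonymous, 2027, Appendix C.3). In Theorems 1, 2 and 5, $J=[0,1]$. A *replacement* is a polynomial $P$ with $P(0)=1$ and $P>0$ on $J$, used in every head. Let $D(f,\tau;n)$ be the least degree of a replacement that preserves the decision on every word of length $n$.

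We write $F\ll G$ for $F=O(G)$. Asymptotic statements fix the network and threshold and let $n$ grow. The Taylor polynomial of degree $d$ is positive on $[0,1]$ and has error at most $e/(d+1)!$ there. It therefore achieves error below $\eta$ at degree

$$(1+o(1))\frac{\log(1/\eta)}{\log\log(1/\eta)}.\tag{2}$$

Let $A_j,C_j$ indicate $a,c$ at position $j$, and let $y_j$ count the $b$'s among the first $j$ positions. The causal network $f_0$ for (1) first averages the $b$ indicator and stores $R_j=y_j/j$. Its last head has query $R_i$, key $C_j$ and value $v_j=A_j-C_j$. The end-marker query is $u=y/N$.

Our first two networks keep this last head but use different values $v_j$, computed by heads with zero scores. These values are unaffected by $\kappa$. For $\kappa(0)=1$, such a network accepts exactly when

$$\alpha(w)>\kappa(u)\beta(w),\qquad \alpha=\sum_{j\le N:\,w_j\ne c}(v_j-\tau),\qquad \beta=\sum_{j:\,w_j=c}(\tau-v_j).\tag{3}$$

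If $y=0$ or $z=0$, the decision does not depend on $\kappa$.

## 3 Causal masking forces nearly linear degree

### 3.1 Two levels of reciprocal sums

Add three letters $a_1,a_2,a_3$, each counted as an $a$ by $A_j$ and by $x$. The causal network $g$ stores $R_j$ in its first layer. Its second layer computes the uniform average

$$S_i=\frac1i\sum_{j\le i:\,w_j=a_2}R_j .$$

Its third layer is the last head above, with value

$$v_j=A_j-C_j+\mathbf 1\{w_j=a_1\}R_j+\mathbf 1\{w_j=a_3\}S_j .$$

The product of an indicator $I$ and a number $r\in[0,1]$ is $\operatorname{ReLU}(I+r-1)$. Thus $g$ has integer parameters and one scalar head per layer. In (3),

$$\alpha=x+X(w)-\tau(N-z),\qquad \beta=(1+\tau)z,\qquad X(w)=\sum_{w_j=a_1}R_j+\sum_{w_j=a_3}S_j.\tag{4}$$

**Theorem 1 (Nearly linear degree).** *For every $\tau\in[0,1/2]$,*

$$D(g,\tau;n)\gg\frac{n}{\log n\,(\log\log n)^2}.$$

*Moreover, for large $n$, every positive weight function $\kappa$ with $\kappa(0)=1$ that preserves all decisions at length $n$ satisfies*

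$$|\kappa(y/N)-e^{y/N}|\le\exp\big(-c_0n/(\log\log n)^2\big)\qquad(y\in\mathbb Z,\ n/20\le y\le n/10),$$

*where $c_0>0$ is absolute. If $\tau$ is also rational, then $D(g,\tau;n)\ll n/\log n$, and no word containing both $b$ and $c$ gives a tie.*

Start the word with a single $b$, so that $R_j=1/j$ until the next $b$. An $a_3$ at a prime position $p$ contributes $T_p/p$, where $T_p$ sums $1/j$ over the earlier $a_2$ positions. Modulo $p$, the reciprocal $1/(p-s)$ equals $-1/s$. About $\log n\,(\log\log n)^2$ positions just before $p$ therefore suffice to give $T_p$ any residue modulo $p$.

We do this for about $n/(\log n\,(\log\log n)^2)$ primes, working from left to right. The $a_2$ positions introduce unwanted denominators. We choose positions free of large prime-power factors and cancel their denominators with $a_1$'s. The Chinese remainder theorem then makes $X$ run through a progression whose step is the reciprocal of the product of the primes. Appendix A gives the construction, and Appendix B converts it into the degree bound.

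### 3.2 A change of one coefficient

In $f_0$, the ordinary positions compute prefix averages that no value reads. Let $f_\lambda$ be the same causal network, over the same three letters, with value

$$v_j=A_j-C_j+\lambda R_j .$$

**Theorem 2 (One coefficient is enough).** *For every $\lambda\in(0,1]$,*

$$D(f_\lambda,0;n)\gg\frac{n}{(\log n)^2(\log\log n)^2}.$$

*For almost every $\lambda\in(0,1]$, also $D(f_\lambda,0;n)\ll n(\log\log n)^2/(\log n)^2$.*

Changing $ab$ to $ba$ at positions $j,j+1$ preserves the letter counts and adds $\lambda/j$ to $\alpha$. Disjoint swaps therefore realize arbitrary subset sums of unit fractions, using only two layers and affine updates. The upper bound holds because one level of reciprocal sums takes relatively few values. This is why Theorem 1 needs a second level. Unlike (1), the languages in both theorems depend on the order of the letters.

## 4 How large can the degree be?

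A network with few possible outputs leaves a wide margin around most thresholds. This limits every lower bound that holds on a set of thresholds of positive measure.

**Proposition 3 (Almost every threshold).** *Fix a network $f$ over $k\ge2$ letters, with any masks. For almost every $\tau\in\mathbb R$,*

$$D(f,\tau;n)\le(\log k+o(1))\frac{n}{\log n}.$$

*If $f$ is unmasked, the bound improves to $(k+o(1))\log n/\log\log n$.*

*Proof.* Let $M_n$ be the number of outputs at length $n$. Always $M_n\le k^n$. Without masking, the output depends only on the counts, so $M_n\le N^{k-1}$. The thresholds within $\eta_n=1/(M_n\,n\log^2n)$ of an output have measure at most $2/(n\log^2n)$. By the Borel–Cantelli lemma, almost every $\tau$ avoids these sets for all large $n$.

Proposition 4 of Anonymous (2027) states that, for a fixed network of this kind, a globally positive polynomial of degree at most (2) changes every output by at most $\eta$. Apply it with $\eta=\eta_n$. ∎

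Theorem 1 is thus within $(\log\log n)^2$ of the best possible bound of its kind. The exceptional thresholds in Proposition 3 cannot be dropped.

**Proposition 4 (Exact ties).** *Every fixed network and threshold satisfy $D(f,\tau;n)\le e^{O(n)}$. Some four-layer network with integer parameters has $\log D(f,0;n)\gg n/(\log\log n)^2$ under the causal mask, and $D(f,0;n)\ge n-1$ for large $n$ when the mask is removed.*

This network tests whether adding one to every score leaves a head unchanged. Softmax passes exactly, whereas a nonconstant polynomial of degree $d$ passes for at most $d$ queries (Appendix C).

## 5 The original counting network

We return to $f_0$, whose output is the same with or without the mask.

**Theorem 5 (The degree for the counting property).** *As $n\to\infty$,*

$$\Big(\frac32-o(1)\Big)\frac{\log n}{\log\log n}\le D(f_0,0;n)\ll\Big(\frac{\log n}{\log\log n}\Big)^2 .$$

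*Along a set of lengths of natural density one, a Taylor polynomial of degree $(22+o(1))\log n/\log\log n$ preserves every decision.*

The lower bound of Anonymous (2027) locates the replacement's cutoff for $z$ to within one. Because the cutoff is curved as a function of $y$, lattice points approach it within $n^{-1/2+o(1)}$ from both sides. This accounts for the extra $1/2$.

The upper bound at every length follows directly from a transcendence measure. For almost all lengths, we show that few rational pairs $(u,r)$ have $r$ extremely close to $e^u$. The end marker then helps: the identity $N-y=x+z+1$ confines the lengths affected by each pair to one sparse residue class. Appendix D proves the three bounds.

## 6 Related work

**Polynomial weights and precision.** Sälzer et al. (2026) introduced the counting framework. Theorem 5 of Anonymous (2027) is the closest earlier result, and the strongest degree bound for exact decisions of a fixed network that we know. We take from that paper the base network, the use of causal reciprocals, and the finite-difference passage from accuracy to degree. Aggarwal & Alman (2022) determine the degree needed to approximate the exponential on an interval. Opazo (2026) bounds the feature rank of kernel attention, and Chakrabarti et al. (2026) study tradeoffs between precision and expressivity.

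**Unit fractions.** Bettin et al. (2018) study approximation by signed harmonic sums, and a bound of Benatar and Nishry appears in Gambini et al. (2019). Handling denominators one prime power at a time is a standard technique for Egyptian fractions (Bleicher & Erdős, 1976; Croot, 2001; Liu & Sawhney, 2024). Lemmas 6–8 are tools in this tradition, and we claim no novelty for them. Our count of one-level sums also follows the idea of Bleicher and Erdős. The new step is the two-level construction in Proposition 9.

**Rational points near curves.** Appendix D adapts the tangent argument of Bambah & Chowla (1947) and the determinant method of Bombieri & Pila (1989). Related questions arise in correctly rounding transcendental functions (Brisebarre & Hanrot, 2026).

## 7 Conclusion

At almost every threshold, an unmasked network needs at most logarithmic degree for exact substitution, while a causal network can need degree $n/(\log n)^{1+o(1)}$. The factor $(\log\log n)^2$ in Theorem 1 remains. For the original counting network, we have not determined the leading constant or proved the bound $O(\log n/\log\log n)$ at every length. Our lower bounds do not cover networks whose parameters or architecture are redesigned for the polynomial.

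## References

A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. *CCC*, 2022.

J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.

Anonymous. What the exponential adds: Softmax, hard attention, and exact counting. Under review at ICLR, 2027.

R. P. Bambah and S. Chowla. On numbers which can be expressed as a sum of two squares. *Proc. Nat. Inst. Sci. India*, 13, 1947.

S. Bettin, G. Molteni, and C. Sanna. Small values of signed harmonic sums. arXiv:1806.05402, 2018.

M. N. Bleicher and P. Erdős. Denominators of Egyptian fractions II. *Illinois J. Math.*, 20, 1976.

E. Bombieri and J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.*, 59, 1989.

N. Brisebarre and G. Hanrot. Integer points close to a transcendental curve: an algorithmic approach. arXiv:2606.04858, 2026.

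S. Chakrabarti, T. Pitassi, and J. Alman. Complexity-theoretic tradeoffs between precision and expressivity in transformers. arXiv:2602.02707, 2026.

E. S. Croot. On unit fractions with denominators in short intervals. *Acta Arith.*, 99, 2001.

A. Gambini, R. Tonon, and A. Zaccagnini. Signed harmonic sums of integers with $k$ distinct prime factors. arXiv:1911.11969, 2019.

H. Halberstam and H.-E. Richert. *Sieve Methods*. Academic Press, 1974.

Y. P. Liu and M. Sawhney. On further questions regarding unit fractions. Preprint, 2024.

Yu. Nesterenko and M. Waldschmidt. On the approximation of the values of exponential function and logarithm by algebraic numbers. *Mat. Zapiski*, 2:23–42, 1996. arXiv:math/0002047.

V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.

M. Sälzer, C. Köcher, A. Kozachinskiy, G. Zetzsche, and A. W. Lin. The counting power of transformers. *ICLR*, 2026.

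I. Zimerman, M. Baruch, N. Drucker, G. Ezov, O. Soceanu, and L. Wolf. Converting transformers to polynomial form for secure inference over homomorphic encryption. *ICML*, 2024.

## A Fine progressions of reciprocal sums

For a finite set $U$ of positive integers, let $\mathcal R(U)$ be the set of subset sums of $\{1/k:k\in U\}$. The *total* of $U$ is $\sum_{k\in U}1/k$. A *progression with $K$ steps* is a set $\{\theta+j/\Lambda:0\le j\le K\}$, where $\Lambda$ is a positive integer. Its *span* is $K/\Lambda$.

### A.1 One level

**Lemma 6 (Refining a progression).** *Suppose $\mathcal R(U)$ contains a progression with $K$ steps of size $1/\Lambda$. Let $Q$ be a set of at most $K/2$ pairwise coprime integers in $[2,K]$, with product $\Pi$. Suppose $U$ and the sets $qU$, $q\in Q$, are pairwise disjoint, and let $U'$ be their union. Then $\mathcal R(U')$ contains a progression with at least $\Pi$ steps of size $1/(\Lambda\Pi)$ and at least half the original span.*

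*Proof.* Put $\theta'=\theta(1+\sum_q1/q)$. By disjointness, $\mathcal R(U')$ contains

$$\theta'+\frac1\Lambda\Big(j+\sum_{q\in Q}\frac{r_q}q\Big)$$

for all integers $j,r_q\in[0,K]$. Let $h$ be an integer with $|Q|\Pi\le h\le K\Pi$. The Chinese remainder theorem gives $r_q\in[0,q)$ for which $j=h/\Pi-\sum_qr_q/q$ is an integer. This $j$ lies in $[0,K]$. We obtain $(K-|Q|)\Pi\ge K\Pi/2$ steps. ∎

Disjointness holds whenever every $q$ exceeds $\max U$, since $qk=q'k'$ with $q\ne q'$ would force $q\mid k'$. It also holds when every $q$ is odd and $U$ consists of powers of two.

Let $Q(Y)$ contain, for each prime $p\le Y$, the largest power of $p$ not exceeding $Y$. Its members lie in $(\sqrt Y,Y]$, and their product is $L_Y=\operatorname{lcm}(1,\dots,\lfloor Y\rfloor)$. For large $Y$, the prime number theorem and Mertens' theorem give

$$|Q(Y)|\le Y/2,\qquad L_Y/Y\ge2^Y,\qquad \sum_{q\in Q(Y)}\frac1q=\log2+o(1)\le1.$$

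Refining by a subset of $Q(Y)$ therefore at most doubles the total.

**Lemma 7 (A small starting set).** *For large $Y$, some $U\subset[2,4Y^2]$ has total at most $2$, and $\mathcal R(U)$ contains a progression with at least $2^Y$ steps and span at least $1/4$.*

*Proof.* Take the least $s$ with $2^s-1\ge Y$, so $2^s\le4Y$. The set $\{2,4,\dots,2^s\}$ has total below $1$ and represents $j/2^s$ for $0\le j<2^s$. Refine it by the odd members of $Q(Y)$. ∎

**Lemma 8 (A progression around each target).** *There is an absolute constant $C$ with the following property. Fix $T\ge9$. For all large $Y$ and every $t\in[9,T]$, the reciprocal subset sums of the integers in $[2,\,CY\log Y(\log\log Y)^2]$ contain a progression whose range includes $[t-\frac1{64},t+\frac1{64}]$ and whose step $1/\Lambda$ satisfies $L_Y\mid\Lambda$.*

*Proof.* Put $Y_2=\log_2Y$ and $Y_1=\log_2Y_2$. Lemma 7 at $Y_1$ gives at least $Y_2$ steps from denominators at most $4Y_1^2\le\sqrt{Y_2}$. Refining by $Q(Y_2)$ gives at least $Y$ steps from denominators at most $M=4Y_1^2Y_2\le\sqrt Y$. Now refine by $Q(Y)$. The denominators are at most $MY$, the step has the required form, and the span is at least $1/16$. The total is at most $8$, so the first term $\theta$ is at most $8$.

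No integer in $(M,\sqrt Y]$ has been used. For large $Y$, their reciprocals are each below $1/32$ and sum to more than $T$. Add them in order until the partial sum first reaches $t-\theta-3/64$. It is then below $t-\theta-1/64$. Translating the progression by this partial sum proves the claim. ∎

### A.2 Two levels

**Proposition 9 (A nearly exponential grid).** *For large $m$ there is an integer $\Pi$ with $\log\Pi\gg m/(\log\log m)^2$ and the following property. For each $t\in[9,12]$ there is a real $\theta$ such that every element of $\theta+\mathbb Z/\Pi$ within $1/128$ of $t$ equals $X(bv)$ for some $v\in\{a,a_1,a_2,a_3\}^{m-1}$.*

*Proof.* In $bv$ we have $R_j=1/j$. Put

$$Y=\frac m{(\log m)^2},\qquad Z=3\log m,\qquad M=4(\log_2Z)^2,\qquad W=ZM.$$

Thus $W\asymp\log m\,(\log\log m)^2$. For a prime $p\in(m/2,m]$, call an integer offset $s\in[1,W]$ *bad* if $p-s$ does not divide $L_Y$.

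**Choosing the primes.** We use the standard upper-bound sieve (Halberstam & Richert, 1974, Theorem 3.12). Uniformly in positive integers $k,s$ and $H\ge2$,

$$\#\{q\le H:\ q\text{ and }kq+s\text{ are prime}\}\ll\frac{ks}{\varphi(ks)}\frac H{(\log H)^2}.\tag{5}$$

If $s$ is bad for $p$, then $p-s$ has a prime-power divisor greater than $Y$. Only $O(m/\sqrt Y)$ integers up to $m$ have such a divisor that is not prime. In the other case, $p-s=kq$ with $q$ prime and $k\le(\log m)^2$. Sum (5) over these $k$, using $\varphi(ks)\ge\varphi(k)\varphi(s)$ and $\sum_{k\le K}1/\varphi(k)\ll\log K$. A fixed $s$ is then bad for

$$O\Big(\frac s{\varphi(s)}\cdot\frac{m\log\log m}{(\log m)^2}\Big)$$

primes. Likewise, (5) with $k=1$ shows that $p-s$ is prime for $O\big((s/\varphi(s))\,m/(\log m)^2\big)$ primes $p$.

There are $(1/2+o(1))m/\log m$ primes in $(m/2,m]$, and $\sum_{s\le S}s/\varphi(s)\ll S$. The average number of bad offsets $s\le M$ is therefore $O(M\log\log m/\log m)=o(1)$. Applying Markov's inequality to this count and to the two counts over $s\le W$, at least half of the primes satisfy all of the following:

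1. No offset $s\le M$ is bad.
2. Only $O((\log\log m)^3)$ offsets $s\le W$ are bad.
3. The interval $[p-W,p)$ contains $O(W/\log m)$ primes.

Among these primes, repeatedly select the largest remaining one and discard those at distance at most $W$ below it. By property 3, this selects a set $\mathcal P$ of $\gg m/W$ primes with gaps greater than $W$. Their product $\Pi$ satisfies $\log\Pi\gg m\log m/W\gg m/(\log\log m)^2$.

**Reaching every residue at one prime.** Fix $p\in\mathcal P$. Lemma 7 at $\log_2Z$ gives a set $U\subset[2,M]$ with a progression of at least $Z$ steps. By property 1, $U$ contains no bad offset.

Let $Q$ consist of the primes $q\in(Z/2,Z]$ for which $qU$ contains no bad offset. Since $Z/2>M$, the sets $qU$ are disjoint, so each bad offset excludes at most one $q$. By property 2,

$$\sum_{q\in Q}\log q=(1/2+o(1))Z\ge\log m.$$

Lemma 6 now gives a progression with at least $m\ge p$ steps, using only offsets in $[1,W]$ that are not bad.

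All offsets are smaller than $p$, so the terms of this progression can be reduced modulo $p$. Its step is a difference of two terms and has numerator one, so it reduces to a nonzero residue. Hence the subset sums of $s^{-1}$, over offsets that are not bad, cover $\mathbb Z/p\mathbb Z$.

**Combining the primes.** Put $a_3$ at each position $p\in\mathcal P$. Allow $a_2$ only at positions $p-s$ with $s$ not bad for $p$. These positions lie in disjoint windows inside $(m/4,m]$. Let $T_p$ sum $1/j$ over all $a_2$ positions $j<p$. Then $L_YT_p$ is an integer, and the $a_3$ positions contribute

$$V=\sum_{p\in\mathcal P}\frac{T_p}p,\qquad 0\le V\le2\sum_{m/2<p\le m}\frac1p\le\frac1{128}.$$

Fix an integer $h$, and choose integers $c_p$ with $L_Yh/\Pi\equiv\sum_pc_p/p\pmod1$. Fill the windows from left to right. An $a_2$ at $p-s$ adds

$$L_Y/(p-s)\equiv-L_Ys^{-1}\pmod p$$

to $L_YT_p$. Since $p>Y$, the integer $L_Y$ is invertible modulo $p$. By the preceding step, we can arrange $L_YT_p\equiv c_p\pmod p$ whatever the earlier windows contain. Later windows do not change $T_p$. The resulting value $V_h$ satisfies

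$$V_h-h/\Pi\in\mathbb Z/L_Y.\tag{6}$$

**Cancelling the other denominators.** Apply Lemma 8 at $Y$ and $t$. For large $m$, its denominators lie in $[2,m/4]$, so placing $a_1$'s there realizes every term of its progression. Let $\theta$ be the first term.

If $|\theta+h/\Pi-t|\le1/128$, then $\theta+h/\Pi-V_h$ lies within $1/64$ of $t$. By (6), it also lies in $\theta+\mathbb Z/\Lambda$, so it is a term of the progression. Realize it with $a_1$'s and put $a$ in all remaining positions. Then $X(bv)=\theta+h/\Pi$. ∎

## B Degree bounds under causal masking

Throughout this appendix, $m=\lfloor n/20\rfloor$.

### B.1 From close pairs to degree

**Lemma 10 (Close pairs force degree).** *Consider a network obeying (3). Suppose that for every integer $y\in[n/20,n/10]$ there are two words $w_\pm$ of length $n$, each with $y$ letters $b$ and with the same $\beta\ge1/2$, such that*

$$\alpha(w_-)\le e^u\beta<\alpha(w_+)\le\alpha(w_-)+\delta.$$

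*Then every $\kappa$ with $\kappa(0)=1$ that preserves their decisions has $|\kappa(u)-e^u|\le2\delta$ at these scores. If $\kappa$ is a polynomial of degree $d$, then*

$$d+2>m\qquad\text{or}\qquad d+1\ge\frac{\log(1/(2\delta))}{\log(2N)}.$$

*Proof.* Both $\kappa(u)\beta$ and $e^u\beta$ lie in $[\alpha(w_-),\alpha(w_+))$, which gives the first claim. If $d+2\le m$, take the finite difference of order $d+1$ over $d+2$ consecutive scores. It vanishes on $\kappa$, and on the exponential it is at least $(e^{1/N}-1)^{d+1}\ge N^{-(d+1)}$. Its coefficients have absolute sum $2^{d+1}$. Hence $N^{-(d+1)}\le2^{d+1}\cdot2\delta$. ∎

### B.2 Proof of Theorem 1

**Lower bound.** Fix an integer $y\in[n/20,n/10]$ and put $L=n-m-y+1\ge0.85n$. Consider the words

$$w=b\,v\,b^{y-1}a^{L-z}c^z,\qquad v\in\{a,a_1,a_2,a_3\}^{m-1}.$$

By (4), $\alpha-e^u\beta=X(bv)+G(z)$, where

$$G(z)=n-y-\tau N-z\big(1-\tau+(1+\tau)e^u\big).$$

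The slope of $G$ lies in $[-3,-2]$. Also $G(0)>0$ and $G(L)\le-0.7n$. Thus some integer $z\in[1,L]$ has $t=-G(z)\in[9,12]$.

Proposition 9 supplies $v_\pm$ with $X(bv_-)\le t<X(bv_+)=X(bv_-)+1/\Pi$. Lemma 10 with $\delta=1/\Pi$ proves the accuracy bound and the degree bound.

**Upper bound.** We use Theorem 5(1) of Nesterenko & Waldschmidt (1996), specialized to rational numbers with their parameters $E=\log A=h$. Let $u\in(0,1]$ be rational with denominator at most $N$. Let $r$ be rational, with numerator and denominator at most $e^h$ in absolute value, where $h\ge3$. Then

$$|e^u-r|\ge\exp\Big(-105500\,h\Big(2+\frac{\log N}{\log h}\Big)\Big).\tag{7}$$

Let $\tau$ be rational. Only words with $y,z\ge1$ need consideration. We have $X(w)\in\mathbb Z/L_n^2$, $0\le X(w)\le n$ and $\log L_n\ll n$. Thus (7) applies to $r=\alpha/\beta$ with $h\asymp n$ and gives $|e^u-r|\ge e^{-O(n)}$. This excludes ties. By (2), a Taylor polynomial of degree $O(n/\log n)$ lies on the same side of every such $r$ as the exponential does. ∎

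### B.3 Proof of Theorem 2

**Lower bound.** Fix an integer $y\in[n/20,n/10]$ and put $L=n-m-y-1$. For $U\subseteq\{1,\dots,m\}$, consider

$$w=a\,\pi_1\cdots\pi_m\,b^{y-m}a^{L-z}c^z,$$

where $\pi_k=ba$ for $k\in U$ and $\pi_k=ab$ otherwise. The pair $\pi_k$ starts at position $2k$, and its order affects only $y_{2k}$. Hence $\beta$ is independent of $U$, and

$$\alpha-e^u\beta=G(z)+\frac\lambda2\sum_{k\in U}\frac1k,$$

where $G(z)$ is the value for empty $U$.

Clearly $G(0)>0$. When $z=L$, at most $0.15n+2$ positions contribute to $\alpha$, each by at most $2$. Every position in $(n/2,n]$ contributes at least $4/5$ to $\beta$, and the other contributions to $\beta$ are nonnegative. So $G(L)\le4-0.1n$. Increasing $z$ by one changes $G$ by at most $2+e^u<4$. Some $z\in[1,L]$ therefore has $G(z)\in(-9,-5]$. For this $z$, position $n$ gives $\beta\ge9/10$.

Apply Lemma 8 with $t=-2G(z)/\lambda\in[10,18/\lambda]$. Take $Y=c_1m/(\log m(\log\log m)^2)$, with $c_1>0$ small enough that all denominators are at most $m$. Two consecutive terms of the progression around $t$ satisfy Lemma 10 with $\delta=2^{-Y}$. This proves the lower bound.

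**Upper bound.** Let $X_0$ and $X_1$ sum $y_j/j$ over the positions $j\le N$ with $w_j\ne c$ and $w_j=c$, respectively. Then

$$\alpha-e^u\beta=x-ze^u+\lambda(X_0+e^uX_1).\tag{8}$$

We count the possible tuples $(x,y,z,X_0,X_1)$. Put $Y=n/\log n$. By Mertens' theorem, at most $K$ positions have a prime factor above $Y$, where $K\asymp n\log\log n/\log n$. At these positions, record whether $w_j=c$ and the nondecreasing sequence $y_j$. There are at most $2^K\binom{n+K}K=\exp(O(K\log\log n))$ records.

All other positions divide one integer $\Lambda\le N^{\pi(Y)}=\exp(O(n/\log n))$. Their contribution to each of $X_0,X_1$ is a multiple of $1/\Lambda$ in $[0,N]$. The number of tuples is therefore at most some

$$M_n=\exp\big(O(n(\log\log n)^2/\log n)\big).$$

For $y\ge1$, the end marker makes the coefficient of $\lambda$ in (8) at least $1/N$. The set of $\lambda$ for which some such tuple gives absolute value at most $\delta_n=1/(N^3M_n)$ has measure at most $2/N^2$. By the Borel–Cantelli lemma, almost every $\lambda$ avoids these sets for large $n$. Since $0\le\beta\le n$, any replacement with error below $\delta_n/n$ on $[0,1]$ then preserves every decision. Formula (2) gives the stated degree. ∎

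## C Networks with exact ties

*Proof of Proposition 4.* At length $n$, the softmax executions use $e^{O(n)}$ distinct scores. Interpolate the exponential at these scores, at zero, and at further points of $J$ if necessary. With $r$ nodes, the error on $J$ is at most $|J|^r\max_J\exp/r!$, so the interpolant is positive on $J$ once $r$ exceeds a constant. By induction over the layers, it reproduces every execution at length $n$.

For the lower bound, keep the first two layers of $g$. A third layer uniformly averages the terms of $X$, giving the end marker $s=X(w)/N\in[0,1]$. The fourth layer has four heads with value $C_j$ and respective scores $sC_j$, $sC_j+1$, $C_j$ and $0$. Here $J=[0,2]$. From the head outputs, form

$$f=|o_1-o_2|+\operatorname{ReLU}(3o_4-2o_3).$$

On a word with exactly one $c$,

$$o_1=\frac{P(s)}{n+P(s)},\quad o_2=\frac{P(s+1)}{nP(1)+P(s+1)},\quad o_3=\frac{P(1)}{n+P(1)},\quad o_4=\frac1N.$$

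For softmax and $n\ge2$, we have $o_1=o_2$ and $3o_4<2o_3$, so all these words are rejected. The constant replacement accepts them. A successful $P$ is therefore nonconstant and satisfies $P(s+1)=P(1)P(s)$ at every $s$ they produce.

This equation is not a polynomial identity. Otherwise the leading coefficients would give $P(1)=1$, making $P$ periodic. Hence $\deg P$ is at least the number of values of $s$.

With $m=\lfloor n/20\rfloor$, Proposition 9 gives at least $\Pi/64-1$ values on the words $bv\,a^{n-m-1}c$. Without the mask, the words $a_1c\,b^ya^{n-2-y}$ give the $n-1$ values $s=y/N^2$. ∎

## D Exact decisions for the counting property

### D.1 Lattice points on both sides of the cutoff

Let $P$ preserve all decisions of $f_0$ at length $n$, and put $r=\deg P+1$. We may assume $r\le\log n$. For real $y\in[N/4,N/2]$, define

$$B(y)=\frac{n-y}{1+e^{y/N}},\qquad B_P(y)=\frac{n-y}{1+P(y/N)}.$$

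The two networks accept when $z<B(y)$ and $z<B_P(y)$, respectively. With $\sigma=1/(1+e^{y/N})$,

$$B''(y)=\frac{\sigma(1-\sigma)}N\Big(2+\frac{n-y}N(1-2\sigma)\Big)\in\Big[\frac1{3N},\frac1N\Big].$$

Divide $[N/4,N/2]$ into $2r+1$ equal intervals and keep the $r+1$ odd-numbered ones. Their lengths and the gaps between them are at least $N/(12r)$. Fix one such interval $I$, and put $q=72r$. Over the left half of $I$, the derivative $B'$ increases by at least $1/q$. So $B'(y^*)=h/q$ for some $y^*$ in that half and some integer $h$.

Put $t_k=\lceil y^*\rceil+kq$ and $G_k=B(t_k)-kh$. Let $K$ be the last index with $t_K\le y^*+4\sqrt N$. For large $n$, the points $t_0,\dots,t_K$ lie in $I$ and $t_K\ge y^*+3\sqrt N$. Integrating $B'-h/q$ gives, for $k<K$,

$$0\le G_{k+1}-G_k\le\delta:=\frac{4q}{\sqrt N},\qquad G_K-G_0\ge\frac{9N-1}{6N}>1.$$

Thus $G_k\le\nu<G_{k+1}$ for some $k<K$ and some integer $\nu$. The integers $z=\nu+kh$ and $z'=\nu+(k+1)h$ satisfy

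$$B(t_k)\le z\le B(t_k)+\delta,\qquad B(t_{k+1})-\delta\le z'<B(t_{k+1}).$$

Both give positive count triples, because $(n-y)/3\le B(y)\le(n-y)/2$. The first triple is rejected and the second is accepted. Agreement forces $B_P-B\le\delta$ at $t_k$ and $B_P-B\ge-\delta$ at $t_{k+1}$. By continuity, $|B_P-B|\le\delta$ at some real $y\in I$. Since $n-y\ge N/3$ and $\sigma>1/3$, inversion at $u=y/N$ gives

$$|P(u)-e^u|\le\varepsilon:=54\delta/N\ll rN^{-3/2}.$$

We now have $r+1$ such scores, separated by at least $1/(12r)$. Their divided difference of order $r$ vanishes on $P$ and is at least $1/r!$ on the exponential. Therefore

$$\frac1{r!}\le\varepsilon\sum_{i=0}^r\frac{(12r)^r}{i!\,(r-i)!}=\frac{\varepsilon(24r)^r}{r!}.$$

Hence $N^{3/2}\ll r(24r)^r$, which proves the lower bound in Theorem 5.

### D.2 Every length

Apply (7) to $r=x/z$ with $h=\log N$. It gives $|e^u-x/z|\ge\exp(-O((\log n)^2/\log\log n))$ for all positive count triples. By (2), Taylor degree $O((\log n/\log\log n)^2)$ preserves every decision.

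### D.3 Almost all lengths

For $u=p/q\in(0,1)$ and $r=p'/q'>0$ in lowest terms, define the *height* of $(u,r)$ to be $\max\{q,\,p'+q'\}$.

**Lemma 11 (Few close rational pairs).** *There is an absolute $\eta>0$ such that, for every $H\ge1$, only $O(H^{10/11})$ pairs of height at most $H$ satisfy $|e^u-r|\le\eta H^{-22}$.*

*Proof.* Consider the twelve functions $u^ie^{ju}$ with $0\le i\le2$ and $0\le j\le3$. By Rolle's theorem, a nonzero linear combination has at most eleven real zeros, counted with multiplicity. Given $u_1,\dots,u_{12}\in[0,1]$, let row $l$ of a matrix $\mathbf W$ contain the divided differences of these functions at $u_1,\dots,u_l$. This matrix extends continuously to coincident nodes, and the zero bound makes it invertible everywhere. By compactness, $\mathbf W$ and $\mathbf W^{-1}$ are uniformly bounded.

Take twelve pairs $(u_l,r_l)$ as in the statement, with distinct $u_l$ in an interval of length $\ell$. Newton interpolation factors the matrix $(u_l^ie^{ju_l})$ as $\mathbf L\mathbf W$, where $\mathbf L$ is triangular and

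$$0<|\det\mathbf L|=\prod_{l<l'}|u_l-u_{l'}|\le\ell^{66}.$$

Each nonzero entry of $\mathbf L^{-1}$ is the reciprocal of a product of at most eleven differences of nodes. These differences have absolute value at least $H^{-2}$, so the entries are at most $H^{22}$ in absolute value.

The rational matrix $(u_l^ir_l^j)$ differs from $\mathbf L\mathbf W$ by $O(\eta H^{-22})$ in each entry. It therefore equals $\mathbf L(\mathbf W+O(\eta))$. For small $\eta$, its determinant is nonzero and is $O(\ell^{66})$. Each row has a common denominator at most $H^5$, so the determinant has absolute value at least $H^{-60}$. Thus $\ell\gg H^{-10/11}$.

Covering $(0,1)$ by shorter intervals bounds the number of possible $u$ by $O(H^{10/11})$. For $\eta<1/2$, each $u$ has at most one $r$, because distinct candidates differ by at least $H^{-2}$. ∎

Call $n$ *exceptional* if some positive count triple of length $n$ has

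$$|e^{y/N}-x/z|\le\eta(2N)^{-22}.$$

The pair $(y/N,x/z)$ has height at most $N$. If its height lies in $(2^{k-1},2^k]$, then $2^k<2N$, so it is among the $O(2^{10k/11})$ pairs counted by Lemma 11 at $H=2^k$.

Fix such a pair $(p/q,p'/q')$. Any triple realizing it has $(y,N)=i(p,q)$ and $(x,z)=j(p',q')$ for positive integers $i,j$. The identity $N-y=x+z+1$ gives

$$i(q-p)\equiv1\pmod{p'+q'}.$$

Hence $N$ lies in a single residue class modulo $q(p'+q')>2^{k-1}$. Since also $N>2^{k-1}$, the pair accounts for at most $4T/2^k$ exceptional values $N\le T$.

Pairs of height above $2^{k_0}$ therefore account for at most

$$O\Big(T\sum_{k>k_0}2^{-k/11}\Big)=O\big(T\,2^{-k_0/11}\big)$$

such values. There are finitely many pairs of smaller height. Each has $e^u\ne r$ by (7), so each makes only finitely many lengths exceptional. Letting $k_0$ grow shows that the exceptional lengths have density zero.

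At every other length, a Taylor polynomial with error below $\eta(2N)^{-22}$ preserves all decisions. By (2), degree $(22+o(1))\log n/\log\log n$ suffices. This completes the proof of Theorem 5. ∎
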